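# Limits of Probabilistic Deduction in Conditional Constraint Trees with One Prior Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the deduction techniques for conditional constraint trees extend when one basic event has a prior probability. Without a prior, the greatest lower bound for the probability of all events of a chain, given the first one, has a closed form of linear size and is computable in logarithmic space. We show that one prior changes this for chains with interval probabilities. For chains of length $n$, the bound can have $2^{\Omega(n)}$ pieces as a function of the prior. Every expression for it built from arithmetic, minima, maxima, and case distinctions, without shared subexpressions, has size $2^{\Omega(\sqrt n)}$. Comparing it with a threshold is P-complete when numbers are written in binary. For a query with a conjunctive premise and a basic conclusion, both the size bound and P-hardness hold even for approximation within any fixed additive error below $1/2$. They also hold without a prior if one node adjacent to all others is added. In contrast, a sequential recursion computes the first bound with linearly many arithmetic operations, even in trees.

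## 1. Introduction

Probabilistic knowledge often consists of bounds on conditional probabilities together with some information on how common an event is. For example, we may know how well each of several inspections predicts the next one, and also that at least 80% of all parts pass the first. We then ask for the tightest entailed bounds on the probability that a part passes all inspections, given that it passes the first.

The global approach answers such queries by linear programming (Hailperin, 1965; Nilsson, 1986). The problem is NP-hard even if each constraint mentions only two basic events (Georgakopoulos et al., 1988; Lukasiewicz, 1999a). Kaski et al. (2026) show that bounding a union remains NP-hard when the pairwise data are known to be consistent.

The local approach seeks inference rules, that is, explicit expressions for the entailed bounds in terms of the given ones (Dubois & Prade, 1988; Amarger et al., 1991; Frisch & Haddawy, 1994). Such rules can be derived automatically (Jaeger, 2001). Over conjunctive events, they become very complicated, and no system of rules with boundedly many premises is globally complete (Lukasiewicz, 1999b). This leaves open whether a well-structured family of knowledge bases has one short rule for each size.

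Trees provide such families. Lukasiewicz (1999a) introduces conditional constraint trees, in which each edge carries intervals for both conditional probabilities. He computes greatest lower bounds in linear time, and for queries with a basic premise his recursion unfolds into an expression of linear size. Short expressions are also known when all marginals on the edges of a tree are given exactly (Hunter, 1976; Worsley, 1982; Wald & Globerson, 2017). Thus, trees can accommodate intervals without priors, and priors without intervals. Lukasiewicz doubts that his results extend much further, citing the difficulty of their proofs.

In this paper, we prove that these short expressions do not survive the combination of intervals with a single prior, even on chains.

Our first result is a recursion that computes the greatest lower bound for the conjunction of all nodes of a tree, given the node that carries the prior. It uses linearly many arithmetic operations, but it is sequential and uses each intermediate value several times.

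Our main results show that these features cannot be removed. Every closed form for this bound on chains of length $n$ has size $2^{\Omega(\sqrt n)}$, and every arithmetic circuit for it has depth $\Omega(\sqrt n)$. These statements need no complexity assumption. Moreover, the associated decision problem is P-complete, so it has no efficient parallel algorithm unless $\mathrm{P}=\mathrm{NC}$. For a query with a conjunctive premise and a basic conclusion, the same lower bounds apply to merely distinguishing the answer $0$ from an answer above $0.99$.

Finally, the prior can be replaced by one additional node. So, as far as closed forms and parallel algorithms are concerned, the results for trees do not extend to graphs of treewidth two.

Section 2 fixes the notation. Section 3 gives the recursion, and Section 4 shows how it can execute simple programs. Section 5 contains the lower bounds. Section 6 relates them to work on linear programming and credits the techniques that we borrow. Section 7 concludes. The more technical proofs are in the appendices.

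## 2. Formulating the Deduction Problem

### 2.1 Conditional Constraint Trees

We use the framework of Lukasiewicz (1999a). A *probabilistic interpretation* $Pr$ is a distribution on the truth assignments to a finite set of *basic events*. We write $GH$ for conjunction, $\overline G$ for negation, and $\top$ for the true event. $Pr$ satisfies the *conditional constraint* $(H|G)[u,u']$ iff $u\,Pr(G)\le Pr(GH)\le u'\,Pr(G)$.

A *conditional constraint tree* has basic events as nodes. For each edge $\{B,C\}$, it contains two constraints $(C|B)[u,u']$ and $(B|C)[v,v']$ with $0<u\le u'\le1$ and $0<v\le v'\le 1$. It is *exact* iff all intervals are points. A *prior* is an additional constraint $(B|\top)[p,1]$ on one node $B$. The case $p=0$ amounts to having no prior.

A *query* $\exists(F|E)$ has conjunctions of basic events as its premise $E$ and conclusion $F$. It is *premise-restricted* iff $E$ is basic, and *conclusion-restricted* iff $F$ is basic. The values $Pr(F|E)$ over all models with $Pr(E)>0$ form a closed interval (Frisch & Haddawy, 1994). Its left endpoint is the *tight lower answer*.

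### 2.2 Chains with a Prior

Our lower bounds need only constraints of the form "at least". A *one-sided chain of length $n$* consists of

$$(B_0|\top)[p,1],\qquad (B_i|B_{i-1})[u_i,1],\qquad (B_{i-1}|B_i)[v_i,1]\qquad(1\le i\le n).$$

We write $\ell$ for the tight lower answer to the premise-restricted query $\exists(B_1\cdots B_n|B_0)$.

The *extended chain* has two more nodes $Y$ and $Z$ in front of $B_0$, with parameters $0<\theta\le1$ and $0<w<1$:

$$(Y|B_0)[\theta,1],\quad (B_0|Y)[1,1],\quad (Z|Y)[1-w,1],\quad (Y|Z)[1,1].$$

We write $\Lambda$ for the tight lower answer to the conclusion-restricted query $\exists(Z|YB_0\cdots B_n)$. Both knowledge bases are satisfied by making all basic events certain.

For $p=0$, Theorems 4.3 and 4.10 of Lukasiewicz (1999a) give

$$\ell=\max\Big(0,\;1-\sum_{i=1}^n(1-u_i)\prod_{j<i}\frac{u_j}{v_j}\Big).\tag{1}$$

### 2.3 Motivating Example

Let $B_0,B_1,B_2$ say that a part passes the respective inspection. Let $u_1=0.9$, $v_1=0.6$, and $u_2=v_2=0.8$. Without a prior, (1) yields $\ell=0.6$. The extreme model has $Pr(B_1)=1.5\,Pr(B_0)$, since a large $B_1$ leaves much room for failures of $B_2$.

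With the prior $p=0.8$, this is impossible. If a tenth of $B_0$ lies outside $B_1$, then $Pr(B_1)\le0.92$. Theorem 3.1 below gives $\ell=0.67$. With $p=0.9$, the corresponding limit on $Pr(B_1)$ is $0.91$. Thus, in the extreme model, $Pr(B_1)$ first rises and then falls as the prior grows. Our constructions repeat this fold along the chain.

### 2.4 Closed Forms

A *closed form* is an expression tree whose leaves are parameters or real constants. Its inner nodes are the binary operations $+,-,\times,\div,\min,\max$ and the case distinction "if $e>0$ then $e'$ else $e''$". Division by zero yields $0$. The *size* is the number of nodes. For instance, Horner's scheme turns (1) into a closed form of size $O(n)$.

## 3. Probabilistic Deduction with a Prior

### 3.1 The Premise-Restricted Query

Consider a conditional constraint tree with at least two nodes and a prior $(E|\top)[p,1]$, where $p>0$. Root it at $E$. For a node $C$ with parent $B$, let the constraints be $(C|B)[u_C,u'_C]$ and $(B|C)[v_C,v'_C]$.

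From the leaves upward, let $c_B$ be the minimum of $1$ and of the numbers

$$\frac{v'_C\,c_C}{u_C}\qquad\text{and}\qquad\frac1{1-u_C+u_C/v'_C}$$

for all children $C$ of $B$. From the root downward, let $p_E=p$ and

$$a_C=(1-u_C)\,p_B,\qquad p_C=\min\Big(\frac{u_C\,p_B}{v_C},\;1-a_C,\;c_C\Big).$$

We call $a_C$ the *loss* of the edge from $B$ to $C$. Let $W$ be the sum of all losses.

**Theorem 3.1**

*a) The tree with its prior is satisfiable iff $p\le c_E$.*

*b) In this case, if $F$ is the conjunction of all nodes other than $E$, then the tight lower answer to $\exists(F|E)$ is $\max(0,1-W/p)$.*

**Proof.** See Appendix A. □

For a satisfiable exact tree, the proof shows $p_C=u_Cp_B/v_C$. Hence, (1) remains valid for exact chains with a consistent prior. For one-sided chains, all $c_B$ equal $1$, and we obtain $\ell=\max(0,1-W/p)$ with

$$p_0=p,\qquad p_i=\min\Big(\frac{u_i}{v_i}\,p_{i-1},\;1-(1-u_i)\,p_{i-1}\Big),\qquad W=\sum_{i=1}^n(1-u_i)\,p_{i-1}.\tag{2}$$

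### 3.2 The Conclusion-Restricted Query

The extended chain magnifies small differences in $\ell$.

**Lemma 3.2** *For every $p\in[0,1]$,*

$$\Lambda=1-\frac{w\theta}{\max(w\theta,\;\theta+\ell-1)}.$$

**Proof.** Let $A=B_0\cdots B_n$. The lower bound is trivial unless $\theta+\ell-1>w\theta$. In that case, take a model with $Pr(YA)>0$ and put $c=Pr(Y|B_0)\ge\theta$. Then $Pr(YA|B_0)\ge c+\ell-1$ and $Pr(Y\overline Z|B_0)\le wc$. Therefore,

$$Pr(\overline Z|YA)\le \frac{wc}{c+\ell-1}\le\frac{w\theta}{\theta+\ell-1}.$$

For tightness, let $\ell'=\max(\ell,1-\theta+w\theta)$. Both $\ell$ and $1$ are attained as values of $Pr(A|B_0)$, so $\ell'$ is attained as well. Realize such a model by subsets of $[0,1]$, and measure sets relative to $B_0$. Choose $Y\subseteq B_0$ of measure $\theta$ containing $B_0\setminus A$. Then $YA$ has measure $\theta+\ell'-1=\max(w\theta,\theta+\ell-1)$. Obtain $Z$ from $Y$ by removing a subset of $YA$ of measure $w\theta$. This model attains the claimed value. □

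In particular, without a prior, $\Lambda$ also has a closed form of size $O(n)$.

## 4. Computing with Chains

In this section, we make the recursion (2) execute programs on one real register.

An *instruction* is a pair $(b,\xi)$ with $0<b\le1$ and $|\xi|\le1$. On the register value $x$, it forms the *test value* $y=x-\xi$ and replaces $x$ by $x-b\operatorname{sgn}y$. The step is *safe* iff $b/4\le|y|\le7b/4$. A *program* is a nonempty sequence of instructions, and a run is safe iff all its steps are.

Fix an integer $K\ge12$, and put

$$h=\frac K{K+1},\qquad\lambda=\frac1{K^2},\qquad\beta=\frac{K-1}{2K^2},\qquad r=\frac{3K^2-2K+1}{K^2-1}\in(0,3].$$

A probability *encodes $x$ at scale $D$ with offset $e$* iff it equals $h(D+x)/(D+e)$.

Three edges suffice for one instruction. The first folds the values above $\xi$, the second reflects all values, and the third folds the values that started below $\xi$. Both groups are thus reflected twice and contracted equally, but they are shifted against each other.

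**Lemma 4.1** *Let $(b,\xi)$ be an instruction, $D\ge6K$, and $|e|\le2$. There are three consecutive edges of a one-sided chain and numbers $e'$ and $\kappa$, all given by fixed rational functions of $K,D,e,b,\xi$, with the following properties.*

*a) Each edge has $1/(K+1)\le1-u\le3/K$ and $1-3/K\le v\le1$. The number $e'$ depends only on $K,b,\xi$, and $|e'|\le2$.*

*b) Suppose that the probability entering these edges in (2) encodes $x$ at scale $D$ with offset $e$, and that the step on $x$ is safe with test value $y$. Then the probability leaving them encodes $x-b\operatorname{sgn}y$ at scale $K^2D$ with offset $e'$. The sum of the three losses is within $1/D^2$ of $\kappa+\beta(ry-|y|)/D$.*

**Proof.** See Appendix B. □

A query reveals only the total loss, not the final register value. Accordingly, we define the *score* of a run with test values $y_1,y_2,\ldots$ as

$$\sum_j\lambda^{j-1}\,(r\,y_j-|y_j|).$$

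The next lemma lets a chain compare a sum of scores with a threshold.

**Lemma 4.2** *Let $P_1,\ldots,P_L$ be programs with $m$ instructions in total. Let $n=3m$, $K\ge12n$, and $\Delta,\delta\in(0,1]$. Fix start values in $[-1,1]$ for $P_2,\ldots,P_L$. Then there are $u_i,v_i\in[1-3/K,1]$ for $1\le i\le n$, a number $w\in(0,1)$, and numbers $D,\kappa$ with the following property.*

*Let $x\in[-1,1]$ be a start value for $P_1$. Suppose that all $L$ runs are safe and that all but possibly the last end with the value $0$. Let $S$ be the sum of their scores, let $|S-S_0|=\Delta$, and put*

$$p=h\Big(1+\frac xD\Big),\qquad\theta=\frac{\kappa+\beta S_0/D}{p}.$$

*Then $p,\theta\in(0,1]$, and:*

*a) If $S=S_0+\Delta$, then $\ell<1-\theta$ and $\Lambda=0$.*

*b) If $S=S_0-\Delta$, then $\ell>1-\theta$ and $\Lambda\ge1-\delta$.*

**Proof.** Let $D=n/(\beta\Delta)$. Since $n\ge3$ and $\beta\le1/(2K)$, we have $D\ge6K$. Let $\gamma=\beta\Delta/D$ and $w=\delta\gamma/2$.

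The prior encodes $x$ at scale $D$ with offset $0$. We apply Lemma 4.1 to the instructions of $P_1$ in turn, the $j$-th at scale $K^{2(j-1)}D$.

If another program follows, then the current probability encodes $0$ at some scale $D'\ge K^2D$ with some offset $e'$. Let $x'$ be the next start value. The same probability encodes $x'$ at scale $D$ with offset

$$e=x'+(D+x')\,e'/D',$$

and $|e|\le1+4/K^2\le2$. So every program can begin at scale $D$. None of the edges depends on $x$.

Let $\kappa$ be the sum of the $m$ constants from Lemma 4.1. Then $W$ is within $m/D^2=\gamma/3$ of $\kappa+\beta S/D$. Hence, $W-\theta p$ lies in $[2\gamma/3,4\gamma/3]$ in case a), and in $[-4\gamma/3,-2\gamma/3]$ in case b).

We have $1/2\le p\le1$. By Lemma 4.1 a), $1/(2K+2)\le W\le3n/K\le1/4$. Since $4\gamma/3\le1/D\le1/(6K)$, it follows that $0<\theta\le1$. Moreover, $\ell=1-W/p$, so that

$$\theta+\ell-1=(\theta p-W)/p.$$

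This number is negative in case a) and at least $2\gamma/3$ in case b). Lemma 3.2 now gives the claims on $\Lambda$. □

## 5. Lower Bounds

### 5.1 Size of Closed Forms

A function *alternates* on an increasing sequence of points iff its values there are nonzero and consecutive values have opposite signs. Short closed forms cannot alternate very often.

**Lemma 5.1** *A closed form of size $s$ in one variable alternates on at most $s(s+1)(11s^3)^{\log_2s}$ points.*

**Proof.** See Appendix C. □

The total loss itself need not oscillate as the prior varies. We show that it can cross a parabola exponentially often, and we let $\theta$ follow this parabola.

**Theorem 5.2** *Let $n\ge3$.*

*a) There are $u_i,v_i\in[1-\frac1{4n},1]$ for $1\le i\le n$ such that the piecewise linear function $p\mapsto p\,\ell$ has at least $2^{\lfloor n/3\rfloor-1}$ pieces.*

*b) Every closed form in $p,u_i,v_i$ that equals $\ell$ on all one-sided chains of length $n$ has size $2^{\Omega(\sqrt n)}$.*

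*c) Let $c<1/2$. Every closed form in $p,\theta,w,u_i,v_i$ that is within $c$ of $\Lambda$ on all extensions of these chains has size $2^{\Omega(\sqrt n)}$.*

**Proof.** Let $m=\lfloor n/3\rfloor$ and $K=12n$. We use $3m$ edges and pad the chain with edges having $u_i=v_i=1$, which cause no loss. Consider the single program with

$$b_j=\lambda^j,\qquad\xi_j=r\sum_{k=j+1}^m\lambda^k\qquad(1\le j\le m),$$

and define $\xi_0$ by the same formula. Let $\tau=\lambda^m/4$. We use the $2^{m+1}$ start values

$$x=\sum_{k=1}^ms_k\lambda^k+t,\qquad s_k\in\{-1,1\},\quad t\in\{0,\tau\}.\tag{3}$$

Distinct sign vectors give sums at least $\lambda^m$ apart. So, in increasing order, these values alternate between $t=0$ and $t=\tau$.

We claim that the register holds $x_j=\sum_{k>j}s_k\lambda^k+t$ after $j$ steps. If this is true for $j-1$, then

$$y_j=s_j\lambda^j+\sum_{k>j}(s_k-r)\lambda^k+t.$$

The last two terms are each at most $\lambda^j/4$ in absolute value. So the step is safe, $\operatorname{sgn}y_j=s_j$, and the claim follows.

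Put $z_j=x_j-\xi_j$. Then $z_{j-1}=y_j-rb_j$ and $z_j=y_j-s_jb_j$, and thus

$$z_j^2-z_{j-1}^2=2b_j\,(r\,y_j-|y_j|)+(1-r^2)\,b_j^2.$$

We sum over $j$ and use $z_m=t$. The score $S$ then satisfies

$$2\lambda S=t^2-(x-\xi_0)^2-(1-r^2)\sum_jb_j^2.$$

Define the quadratic polynomial $S_0(x)$ by the same equation with $\tau^2/2$ in place of $t^2$, and let $\Delta=\tau^2/(4\lambda)\le1$. Then $S=S_0(x)+\Delta$ for $t=\tau$, and $S=S_0(x)-\Delta$ for $t=0$.

Apply Lemma 4.2, choosing $\delta<1/2-c$ for part c). The parameters $u_i,v_i,w$ are constants, $p(x)$ is linear, and $p(x)\theta(x)$ is quadratic. On the points (3), the function $\ell-1+\theta$ alternates, and $\Lambda$ is alternately at least $1-\delta$ and equal to $0$.

a) On a piece of $p\,\ell$, the function $p\,(\ell-1+\theta)$ is a quadratic polynomial in $x$. So each piece contains at most three of the $2^{m+1}$ points.

b), c) Let $f$ be such a closed form, of size $s$. Substitute the constants, $p(x)$, and $\theta(x)$ into $f-1+\theta$ in case b), and into $f-1/2$ in case c). The result has size $O(s)$ and alternates on $2^{m+1}$ points. Lemma 5.1 gives $m=O(\log^2(2s))$. □

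A circuit over the same operations may share intermediate results. If it has depth $d$, then it unfolds into a closed form of size at most $3^{d+1}$. Hence, every such circuit for the tasks in b) and c) has depth $\Omega(\sqrt n)$, regardless of its size.

### 5.2 Computational Complexity

We now write all parameters as fractions of binary integers, not necessarily in lowest terms. We use two known results. Evaluating a circuit of binary NOR gates is P-complete under logspace reductions (Greenlaw et al., 1995). Iterated sums and products of binary integers are computable in logarithmic space (Hesse et al., 2002).

By the latter, (1), and Lemma 3.2, both $\ell$ and $\Lambda$ are computable in logarithmic space if there is no prior.

**Theorem 5.3**

*a) Deciding whether $\ell$ is at least a given rational number is P-complete under logspace reductions, for one-sided chains with a prior. The same holds for $\Lambda$ and extended chains.*

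*b) For every fixed $\delta\in(0,1)$, it is P-hard to distinguish $\Lambda=0$ from $\Lambda\ge1-\delta$.*

The register can store the wires of a circuit in its digits. The difficulty is that the score depends much more on the early gates than on the output, and the reduction must supply a threshold without knowing their values. We therefore run the circuit many times, under different encodings, so that the unknown contributions cancel.

**Proof.** *Membership in P.* For a query $\exists(F|E)$, build a layered graph with one layer per node of the chain. A vertex records the truth value of that node, whether all conjuncts of $E$ seen so far are true, and whether all conjuncts of $F$ seen so far are true. Truth assignments correspond to paths through the layers. Nonnegative weightings of assignments induce flows, and every flow decomposes into paths.

The weights of $\top$, $E$, $EF$, single nodes, and conjunctions of adjacent nodes are linear in the flow. All constraints, including the prior, are homogeneous linear inequalities in these weights. So the tight lower answer is the minimum weight of $EF$ subject to these inequalities and to $E$ having weight $1$. This linear program has $O(n)$ variables and constraints.

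*The cells.* For hardness, we may assume that $\delta$ is rational. Represent true by $1$ and false by $-1$. Let $t_0=-1$. For $1\le i\le g$, let $t_i$ be the NOR of $t_{i'}$ and $t_{i''}$, where $i',i''<i$. That is,

$$t_i=\operatorname{sgn}(-t_{i'}-t_{i''}-1).$$

We must decide whether $t_g=1$.

Gate $i$ owns the four *cells* $4i-3,\ldots,4i$. Given a *shift* $\rho\in\{0,1,2,3\}$, assign the four pairs $(\mu,\nu)\in\{-1,1\}^2$ to these cells in a fixed cyclic order, rotated by $\rho$. The cell $k$ with the pair $(\mu,\nu)$ has the *digit*

$$d_k=\mu\,t_{i'}+\nu\,t_{i''}-1.$$

The cell with the pair $(-1,-1)$ is the *main cell* of gate $i$. Its digit has sign $t_i$. One more cell $4g+1$ has the digit $d_{4g+1}=t_g+2$.

All digits lie in $\{\pm1,\pm3\}$. Write $s_k=\operatorname{sgn}d_k$. Regarding $d_l$ as an affine form in $t_1,\ldots,t_g$, let $c_{l,i}\in[-2,2]$ be the coefficient of $t_i$. Let $d_l^{(k)}\in[-3,3]$ be the value of this form when $t_i$ is replaced by $0$ for every gate $i$ whose main cell comes after $k$. Note that $d_k^{(k-1)}=d_k$.

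*The programs.* Let $2^q$ be the least power of two above $4g+1$. For $z\in\{0,1\}^q$, define the *mask* $\chi_l=(-1)^{\langle z,l\rangle}$, where the cell number $l$ is read as a binary vector. Averaged over $z$, both $\chi_l$ and $\chi_k\chi_l$ vanish for all cells $k\ne l$.

Let $\varepsilon=1/100$. For each of the $L=4\cdot2^q$ pairs $(\rho,z)$, we define a program with start value $\sum_l\chi_ld_l^{(0)}\varepsilon^l$. It has two instructions per cell $k$, both with $\xi=0$. We put $b_{2k}=\varepsilon^k$ and

$$b_{2k-1}=\begin{cases}2\varepsilon^k-\chi_k\sum_{l>k}\chi_l\,c_{l,i}\,\varepsilon^l&\text{if $k$ is the main cell of gate $i$,}\\[2pt]2\varepsilon^k&\text{if $k$ is not a main cell.}\end{cases}$$

These programs and their start values can be written down without evaluating the circuit.

*The runs.* We show by induction that the test values are

$$y_{2k-1}=\chi_kd_k\,\varepsilon^k+\sum_{l>k}\chi_ld_l^{(k-1)}\varepsilon^l,\qquad y_{2k}=\chi_k(d_k-2s_k)\,\varepsilon^k+\sum_{l>k}\chi_ld_l^{(k)}\varepsilon^l.\tag{4}$$

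The start value is $y_1$. Each sum over $l>k$, including the one in $b_{2k-1}$, is at most $\varepsilon^k/33$ in absolute value. So $\operatorname{sgn}y_{2k-1}=\chi_ks_k$, and $|y_{2k-1}|/b_{2k-1}$ lies in $[0.47,1.54]$.

Subtracting $\chi_ks_kb_{2k-1}$ changes $d_k$ into $d_k-2s_k\in\{-1,1\}$. If $k$ is the main cell of gate $i$, it also adds $c_{l,i}\,t_i$ to every later digit. This gives $y_{2k}$. The ratio $|y_{2k}|/b_{2k}$ lies in $[0.96,1.04]$, and instruction $2k$ removes the leading term, which gives $y_{2k+1}$. Hence, all runs are safe and end with $0$.

*The scores.* Fix $\rho$ and average over $z$. The digits in (4) do not depend on $z$, so every test value has average $0$. Its absolute value is its product with the sign of its leading term. In this product, the term of cell $l>k$ carries the factor $\chi_k\chi_l$ and has average $0$. Thus, $|y_{2k-1}|$ has average $|d_k|\varepsilon^k$, and $|y_{2k}|$ has average $\varepsilon^k$.

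Now average over $\rho$. For $k\le4g$, the digit $d_k$ runs through $1,-1,-1,-3$, whatever the inputs of its gate are. So $|d_k|$ has average $3/2$. In contrast, $|d_{4g+1}|=2+t_g$. The sum of all scores is therefore $S=S_0-t_g\Delta$, where

$$\Delta=L\,\lambda^{8g}\varepsilon^{4g+1}\le1,\qquad S_0=-\frac{3L}2\sum_{k=1}^{4g}\lambda^{2k-2}\varepsilon^k-L\sum_{k=1}^{4g+1}\lambda^{2k-1}\varepsilon^k-2\Delta.$$

*The reduction.* Apply Lemma 4.2 with $n=6(4g+1)L=O(g^2)$ and $K=12n$. If $t_g=1$, then $\ell>1-\theta$ and $\Lambda\ge1-\delta$. If $t_g=-1$, then $\ell<1-\theta$ and $\Lambda=0$.

By Lemma 4.1 a), each edge depends only on $K$, $D$, its position, its own instruction, the preceding instruction, and a start value. So all parameters, including $\theta$, arise from a bounded number of nested iterated sums and products of fractions of polynomial length. Hence, the reduction runs in logarithmic space. □

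### 5.3 One Additional Node instead of a Prior

A *fan* is a chain together with one node adjacent to all its nodes. Fans are outerplanar and have treewidth two.

**Corollary 5.4** *The size bounds of Theorem 5.2 b), c) and the hardness statements of Theorem 5.3 hold for the same queries to fans without priors, where each edge carries two conditional constraints with positive lower bounds.*

**Proof.** Replace the prior by a new basic event $H$ with $(B_0|H)[p,1]$. Add $(H|B)[1,1]$ for all nodes $B$ of the chain, and $(B|H)[\pi,1]$ for all of them except $B_0$. Here, $0<\pi\le p\,\theta(1-w)\prod_iu_i$, with the factor $\theta(1-w)$ omitted if the chain is not extended.

Every model of the chain gives each node probability at least $\pi$. So it becomes a model of the fan when $H$ is made certain. Conversely, take a model of the fan in which the premise has positive probability. Conditioning it on $H$ gives a model of the chain with the same value for the query. Thus, the tight lower answers agree. For Theorem 5.2, one constant $\pi$ serves all the finitely many points (3). □

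## 6. Comparison with Results on Linear Programming

General linear programming is P-hard (Dobkin et al., 1979). On the other hand, feasibility with two variables per inequality is in NC for graphs of bounded treewidth with a given decomposition (Lueker et al., 1990). When $W<p$, the inequalities of Appendix A show that $W$ is the maximum of $\sum_i(1-u_i)x_{i-1}$ subject to

$$x_0=p,\qquad0\le x_i\le\frac{u_i}{v_i}\,x_{i-1},\qquad x_i\le1-(1-u_i)\,x_{i-1}.$$

So the proof of Theorem 5.3 also shows that comparing the optimum with a threshold is P-complete when each inequality involves only two consecutive variables.

Sparse linear programs with exponentially many parametric pieces are known: Gärtner et al. (2013) obtain them from the Klee–Minty cube. A chain leaves little freedom for such a construction. The same number $1-u_i$ is both an objective coefficient and the slope of a fold, and the losses must sum to less than the prior, since otherwise the answer is $0$. All but a few folds are therefore very lopsided. Lemma 4.1 compensates for this.

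Several ideas in our proofs come from elsewhere. Mulmuley (1999) derives unconditional lower bounds for parallel arithmetic from many parametric pieces, with the same square root as in Theorem 5.2. Telgarsky (2016) counts the oscillations of iterated tent maps, and Yarotsky (2017) sums such maps to approximate a parabola. Karloff and Ruzzo (1989) evaluate circuits in the digits of one number by conditional subtractions. The gap between computing an optimum and comparing it with a threshold also arises for maximum flow (Goldschlager et al., 1982; Lengauer & Wagner, 1990). Our masks are the standard pairwise independent signs.

## 7. Summary and Conclusions

We showed that one prior takes chains with interval probabilities from closed forms of linear size to closed forms of size $2^{\Omega(\sqrt n)}$, and from logarithmic space to P-completeness. For a conclusion-restricted query, both lower bounds persist under any fixed additive error below $1/2$. Both also hold for fans without priors.

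These results do not exclude fast sequential deduction, as Theorem 3.1 shows. They rely on queries with long conjunctions and on parameters of high precision. We leave open what happens for queries between two basic events and for parameters with few bits. It is also open whether the shortest closed form for $\ell$ is nearer to our lower bound or to the size $2^{O(n)}$ obtained by unfolding (2).

## Appendix A. Proof for Section 3

**Proof of Theorem 3.1.** We first show that every model has $Pr(B)\le c_B$ for all $B$. For a child $C$ of $B$, we have $Pr(BC)\ge u_CPr(B)$ and $Pr(C)\ge Pr(BC)/v'_C$. Hence,

$$Pr(B)\le \frac{v'_C\,Pr(C)}{u_C},\qquad1\ge Pr(B)+Pr(C)-Pr(BC)\ge\Big(1-u_C+\frac{u_C}{v'_C}\Big)Pr(B).$$

The claim follows by induction from the leaves. In particular, satisfiability implies $p\le c_E$.

*A model.* Let $p\le c_E$, so that $p_B\le c_B$ for all $B$. Put $q_C=u_Cp_B$. The definition of $c_B$ gives $q_C/v'_C\le\min(c_C,1-a_C)$, and thus

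$$0<q_C\le q_C/v'_C\le p_C\le q_C/v_C,\qquad p_C-q_C\le1-p_B.$$

We realize the nodes as subsets of $[0,1]$, parents before children, starting with a set $E$ of measure $p$. Let $A$ be the intersection of the sets built so far. To build $C$ from its parent $B$, remove from $B$ a set of measure $a_C$, taken from $A$ as far as possible. Then add a subset of the complement of $B$ of measure $p_C-q_C$.

This gives $Pr(C)=p_C$ and $Pr(BC)=q_C$, so both constraints of the edge hold. In the end, $A$ has measure $\max(0,p-W)$. This proves a) and shows that the value in b) is attained.

*Soundness.* We may assume $W<p$. Let $W_B$ be the sum of the losses of all edges in the subtree rooted at $B$. For a model $Pr$, let $L_B$ be the sum of $Pr(B'\overline{C'})$ over these edges, where $B'$ is the parent of $C'$. We construct numbers $\sigma_B\ge0$ such that, for every model,

$$\sigma_B\,p_B\le W_B,\qquad L_B\le W_B+\sigma_B\,(Pr(B)-p_B).\tag{5}$$

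For a leaf, take $\sigma_B=0$. Now let $C$ be a child of $B$, and assume (5) for $C$. Along each edge from the root to $B$, the number $p_{(\cdot)}$ drops by at most the loss of the edge, and $q_C=p_B-a_C$. So $q_C\ge p-(W-W_C)>W_C$, which implies $\sigma_C\le q_C/p_C\le1$.

Put $\eta=1-u_C$ and $a=Pr(B\overline C)\le\eta\,Pr(B)$. We find $\tau_C\ge0$ with

$$\tau_C\,p_B\le a_C+W_C,\qquad a+\sigma_C(Pr(C)-p_C)\le a_C+\tau_C(Pr(B)-p_B).\tag{6}$$

- Let $p_C=q_C/v_C$. Then $\sigma_C\le v_C$. We use $Pr(C)\le(Pr(B)-a)/v_C$. The resulting coefficient $1-\sigma_C/v_C$ of $a$ is nonnegative, so we may replace $a$ by $\eta\,Pr(B)$. This gives (6) with $\tau_C=\eta+\sigma_Cu_C/v_C$, for which $\tau_Cp_B=a_C+\sigma_Cp_C$.
- Let $p_C=1-a_C$. By $Pr(C)\le1-a$, the left side of the second inequality is at most $a_C+(1-\sigma_C)(a-a_C)$. This gives (6) with $\tau_C=(1-\sigma_C)\eta$.
- Let $p_C=c_C$. Then $Pr(C)\le p_C$, and (6) holds with $\tau_C=\eta$.

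Summing over the children proves (5) with $\sigma_B=\sum_C\tau_C$.

Since $Pr(E)\ge p$, (5) yields $L_E\le Pr(E)\,W/p$. If $E$ is true and $F$ is false, then some edge has a true parent and a false child. Hence, $Pr(EF)\ge Pr(E)-L_E\ge(1-W/p)\,Pr(E)$. □

## Appendix B. Proof for Section 4

**Proof of Lemma 4.1.** For $0<N<N'$ and $k>0$, define the edge $(N,N',k)$ by

$$u=1-\frac N{N'},\qquad v=\frac{N'-N}{kN}.$$

In (2), it maps the probability $X/N$ to $\min(kX,N'-X)/N'$, and its loss is $X/N'$. If $N'/N\in[K-1,K+1]$ and $k\in\{K,K+1\}$, then $u$ and $v$ satisfy the bounds in a).

Let $M=K^2D+\xi-b$ and $e'=\xi-b+2hb$. Then $|e'|\le2$. Put

$$N_0=\frac{D+e}h,\quad N_1=(K+1)(D+\xi),\quad N_2=M+K(D+\xi),\quad N_3=(K+1)(K^2D+e').$$

The three edges are $(N_0,N_1,K)$, $(N_1,N_2,K+1)$, and $(N_2,N_3,K)$.

a) Let $N_i^*=K^{i-1}(K+1)D$. Then $|N_i/N_i^*-1|$ is at most $2/D$ for $i=0$ and at most $1/D$ for $i=1,2,3$. Since $2/D\le1/(3K)$, each ratio $N_i/N_{i-1}$ lies in $[K-1,K+1]$.

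b) Write the successive probabilities as $X_i/N_i$. Then $X_0=D+\xi+y$. The first edge gives

$$X_1=K(D+\xi)-G,\qquad G=\max(y,-Ky)=\tfrac12\big((K+1)|y|-(K-1)y\big)\in[0,2K].$$

At the second edge, $D\ge6K$ implies

$$(K+1)X_1\ge(K+1)K(D-3)\ge K^2D+2K+1\ge M+G=N_2-X_1.$$

So $X_2=M+G$. Since $N_3=(K+1)M+2Kb$, the third edge gives

$$X_3=KM+\min(KG,\;2Kb-G).$$

The minimum equals $KG$ iff $G\le2hb$.

If $y>0$, then $G=y\le7b/4\le2hb$, and $X_3=K(K^2D+x-b)$. If $y<0$, then $G=K|y|\ge Kb/4>2hb$, and $X_3=K(K^2D+x+b)$. In both cases, $X_3/N_3$ is the claimed encoding.

The sum of the losses is

$$\frac{X_0}{N_1}+\frac{X_1}{N_2}+\frac{X_2}{N_3}=\kappa+\frac y{N_1}-\frac G{N_2}+\frac G{N_3},\qquad\kappa=\frac{D+\xi}{N_1}+\frac{K(D+\xi)}{N_2}+\frac M{N_3}.$$

Replacing $N_i$ by $N_i^*$ in the three terms after $\kappa$ turns their sum into

$$\frac1{(K+1)D}\Big(y-\frac{K-1}{K^2}\,G\Big)=\frac{\beta\,(ry-|y|)}D.$$

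The absolute values of the three new terms sum to at most $5/((K+1)D)$, and $|N_i^*/N_i-1|\le2/D$ for $i=1,2,3$. So the error is at most $10/((K+1)D^2)\le1/D^2$. □

## Appendix C. Proof for Section 5.1

**Proof of Lemma 5.1.** A pair $(P,Q)$ of polynomials *represents* a function on a set iff $Q$ has no zero there and the function equals $P/Q$ there. Single points count as intervals.

We show by induction on $s$ that, for a closed form $f$ of size $s$, the real line splits into at most $s(11s^3)^{\log_2s}$ intervals, on each of which $f$ is represented by a pair of degree at most $s$. This proves the lemma, since such an interval contains at most $s+1$ points of an alternating sequence.

The case $s=1$ is clear. Otherwise, $s\ge3$. Descend from the root, always entering a largest argument. This gives subexpressions $f=f_k,f_{k-1},\ldots,f_0$, where $f_0$ is a leaf. Call the remaining arguments along this path *side expressions*. Each has size at most $s/2$, and their sizes sum to at most $s$. So the common refinement of their partitions has at most $s(11s^3)^{\log_2s-1}$ intervals.

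Fix one such interval $I$ and a representing pair for each side expression. It suffices to split $I$ into at most $11s^3$ suitable intervals.

We define lists $\mathcal L_0,\ldots,\mathcal L_k$ of pairs. The list $\mathcal L_0$ holds the pair $(f_0,1)$.

- If $f_i$ is formed by an arithmetic operation, then $\mathcal L_i$ holds $(0,1)$ and the results of applying this operation formally to each pair in $\mathcal L_{i-1}$ and the side pair.
- If $f_i$ is a minimum, a maximum, or a case distinction, then $\mathcal L_i$ holds the pairs in $\mathcal L_{i-1}$ and the side pairs of $f_i$.

Both the length of $\mathcal L_i$ and the degrees in it are at most the size of $f_i$.

For each $i\ge1$, collect the numerators and denominators in $\mathcal L_{i-1}$ and in the side pairs of $f_i$. If $f_i$ is a minimum or maximum with side pair $(P',Q')$, also collect $PQ'-P'Q$ for all $(P,Q)\in\mathcal L_{i-1}$. In total, we have at most $s(3s+4)\le5s^2$ polynomials of degree at most $s$. The roots of the nonzero ones split $I$ into at most $10s^3+1\le11s^3$ intervals on which all of them have constant sign.

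Fix one of these intervals. If one pair in $\mathcal L_{i-1}$ represents $f_{i-1}$ on it, then the collected signs determine the outcome of any comparison made by $f_i$, and whether any divisor of $f_i$ is zero. So one pair in $\mathcal L_i$ represents $f_i$ on it. By induction on $i$, this holds for $f_k=f$. □
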